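# On the additional randomness required by the Metropolis algorithm in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random walk Metropolis algorithm can be run with the increments of a single Brownian path as its proposals. For a Hölder energy on the $d$-dimensional torus and a stationary start, output and path converge jointly in law, as the step tends to zero, to a Langevin diffusion and its driving noise. We ask whether the limiting output is determined by its initial point and the exploratory path. The question is settled for almost every periodic fractional Brownian energy, in every dimension and for every Hurst index $H\in(0,1)$. If $4H^2\geq d$, the answer is yes: pathwise uniqueness holds and the algorithm converges in probability. If $4H^2<d$, the Langevin equation has no strong solution. The conditional law of the position then has correlation dimension $(d-4H^2)/(1+2H)$, in the sense of energy integrals averaged over the path and over time. The proofs show that two trajectories exploring a fixed landscape behave, at small distances, like two particles in a Kraichnan flow of gradient type.

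*Key words and phrases.* Metropolis algorithm, Langevin diffusion, fractional Brownian landscape, strong solutions, Kraichnan model, correlation dimension.

## 1. Introduction

The Metropolis algorithm (Metropolis et al., 1953) uses two sources of randomness: an exploratory process which proposes moves, and coin tosses which accept or reject them. Diaconis and Miclo (2009) defined its continuous time version by minimizing a trajectorial relative entropy. For Brownian exploration and a smooth target, they obtained the Langevin diffusion. Their definition concerns only laws. After their Proposition 1.3 they ask for an interpretation closer to simulation, and suggest looking at the extra randomness needed to pass from one process to the other. We study this extra randomness for the coupling that the algorithm itself produces.

Let $\mathbb T:=(\mathbb R/2\pi\mathbb Z)^d$, let $U$ be a Hölder function on $\mathbb T$ with zero mean, and let $\pi$ be the probability density proportional to $e^{-U}$. Functions on $\mathbb T$ are seen as periodic functions, processes are lifted to $\mathbb R^d$, and $\operatorname{dist}$ is the distance between projections on $\mathbb T$. Take independently an initial point $X_0$, a Brownian motion $W$ and uniform variables $(\zeta_k)_{k\geq0}$ on $[0,1]$. For a step $h>0$, put $Z_k:=W_{(k+1)h}-W_{kh}$, $X^h_0:=X_0$ and

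$$X^h_{(k+1)h}:=X^h_{kh}+Z_k\,\mathbf 1\{\zeta_k\leq \exp(U(X^h_{kh})-U(X^h_{kh}+Z_k))\},\tag{1.1}$$

with linear interpolation in between. The expected limit is

$$dX_t=-\tfrac12\nabla U(X_t)\,dt+dW_t.\tag{1.2}$$

Since $\nabla U$ is only a distribution, (1.2) is defined through its generator $L:=\frac12e^U\operatorname{div}(e^{-U}\nabla\,\cdot)$. Let $\mathcal D$ be the space of $\varphi\in C^1(\mathbb R^d)$ with periodic gradient such that $L\varphi$, in the weak sense, is a continuous function. A *solution* of (1.2) consists of a Brownian motion $W$ in some filtration and a continuous adapted process $X$ such that

$$\forall\,\varphi\in\mathcal D,\qquad \varphi(X_t)=\varphi(X_0)+\int_0^tL\varphi(X_s)\,ds+\int_0^t\nabla\varphi(X_s)\cdot dW_s.\tag{1.3}$$

It is *strong* if $X$ is a measurable function of $(X_0,W)$.

**Proposition 1.1.** *Let $U$ be Hölder continuous. Equation (1.2) has a solution from every starting point, and the law of a solution $(X,W)$ is determined by that of $X_0$. If $X_0$ has law $\pi$, then $(X^h,W)$ converges in law to $(X,W)$ as $h\to0$, for the locally uniform topology.*

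When $U$ is Lipschitz, the solution is strong (Veretennikov, 1980), so the limit requires no randomness besides $(X_0,W)$. To see what happens for rougher targets, fix $H\in(0,1)$ and $\beta>0$, and consider the fractional Brownian landscape

$$U(x):=\beta\sum_{k\in\mathbb Z^d\setminus\{0\}}|k|^{-d/2-H}\big(\xi_k\cos(k\cdot x)+\xi'_k\sin(k\cdot x)\big),\tag{1.4}$$

where the $\xi_k,\xi'_k$ are independent standard Gaussian variables. Almost surely it is Hölder of every order below $H$. The results below hold for almost every realization of (1.4). This realization is then fixed, and constants may depend on it.

**Theorem 1.2.** *Assume $4H^2\geq d$. For almost every landscape (1.4), any two solutions $X,Y$ in the same filtration and with the same Brownian motion satisfy the following.*

*(i) If $X_0=Y_0$, then $X=Y$ almost surely. In particular every solution is strong.*

*(ii) If $X_0=x$ and $Y_0=y$, then for all $t>0$,*
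$$\mathbb P[\operatorname{dist}(X_t,Y_t)>0]\leq C(1+1/t)\operatorname{dist}(x,y)^{1-H}.$$

Thus trajectories started close to each other merge with high probability. In the opposite regime, trajectories started together separate. Set

$$\gamma_*:=\frac{d-4H^2}{1+2H}.$$

**Theorem 1.3.** *Assume $4H^2<d$. For almost every landscape (1.4), no solution of (1.2) is strong, whatever its initial law. More precisely, let $(X,W)$ be a solution and let $X'$ be a conditionally independent copy of $X$ given $(X_0,W)$.*

*(i) There are $c,C>0$ such that, for all small $t>0$,*
$$ct\leq\mathbb E[\operatorname{dist}(X_t,X'_t)^{2-2H}]\leq Ct.$$

*(ii) For $0<a<b<\infty$, the quantity*
$$\mathbb E\int_a^b\operatorname{dist}(X_t,X'_t)^{-\gamma}\,dt$$
*is finite if $\gamma<\gamma_*$ and infinite if $\gamma>\gamma_*$.*

For the algorithm, these theorems have the following consequence. Divide $\mathbb T$ into $n^d$ equal cubes, and let $\mathcal H_n(t)$ be the conditional Shannon entropy, given $(X_0,W)$, of the cube containing $X_t$.

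**Corollary 1.4.** *Let $X_0$ have law $\pi$. For almost every landscape (1.4), the algorithm (1.1) converges in probability to a function of $(X_0,W)$ if and only if $H\geq\sqrt d/2$. If $H<\sqrt d/2$, the limiting process satisfies, for almost every $t>0$,*
$$\liminf_{n\to\infty}\mathcal H_n(t)/\ln n\geq\gamma_*.$$

The critical index does not depend on $\beta$. It equals $1/2$, $1/\sqrt2$ and $\sqrt3/2$ in dimensions one, two and three. For $d\geq4$, Theorem 1.3 applies to every $H<1$. In these dimensions, the Lipschitz condition on $U$ therefore cannot be replaced by any Hölder condition of order less than one.

Let us relate this to earlier work. For smooth targets, small step limits of the Metropolis algorithm go back to Gelfand and Mitter (1991), and Bou-Rabee and Vanden-Eijnden (2010) proved pathwise convergence for Langevin proposals. Vogrinc and Kendall (2021) used fractional Brownian energies in the optimal scaling problem for product targets.

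In dimension one, the role of the index $1/2$ is known. Bass and Chen (2001) proved pathwise uniqueness above it, Hu, Lê and Mytnik (2017) treated the Brownian potential, and Barlow (1982) constructed diffusion coefficients of lower regularity for which there is no strong solution. In higher dimensions, Flandoli, Issoglio and Russo (2017) obtained well-posedness in law for a class of distributional drifts. Hess-Childs and Rowan (2026) showed that pathwise uniqueness can fail for time-dependent drifts of arbitrarily small negative regularity. Luo and Zhao (2026) found divergence-free drifts in $L^\infty_tL^d_x$ without strong solutions. Here the drift is a time-independent gradient, and the transition is located exactly.

The threshold itself comes from turbulent transport. We show that the difference $z$ between two nearby solutions with the same noise is approximately a diffusion with generator $\frac12\operatorname{tr}(K(z)\nabla^2)$, where, for some $\kappa>0$,

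$$K(z):=\kappa|z|^{2H}\big(I+2H\,zz^{\rm t}/|z|^2\big),\qquad K(0):=0.\tag{1.5}$$

This is the relative motion in the Kraichnan model with a gradient velocity field. For that model, whose velocity is white in time, the transition at $4H^2=d$ is due to Gawędzki and Vergassola (2000) and Le Jan and Raimond (2002). Our contribution is to derive (1.5) in a fixed landscape, with a polynomially small error. This precision is what allows the critical case to be decided.

The paper is organized as follows. Section 2 proves Proposition 1.1 and constructs the couplings we need. Section 3 establishes an approximate Dynkin formula for the distance between two solutions, from which Section 4 deduces the main results. Two appendices contain an elliptic estimate and a Gaussian estimate.

## 2. The small step limit

In this section $U\in C^\alpha(\mathbb T)$ is deterministic, with $0<\alpha<1$. We introduce the field of symmetric matrices

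$$R:=\nabla^2\triangle^{-1}U,$$

which belongs to $C^\alpha$ by Schauder's estimates.

The drift is removed by the method of Zvonkin (1974), applied at an adjustable length scale $\ell\in(0,1]$. Let $u=u_\ell\in H^1(\mathbb T;\mathbb R^d)$ be the solution, given by the Lax–Milgram theorem, of

$$L(\mathrm{id}+u)=\ell^{-2}u.\tag{2.1}$$

The next lemma is proved in Appendix 1.

**Lemma 2.1.** *With constants independent of $\ell$,*
$$\|u\|_\infty\leq C\ell^{1+\alpha},\qquad\|\nabla u\|_\infty\leq C\ell^\alpha,\qquad[\nabla u]_\alpha\leq C.\tag{2.2}$$
*Moreover, whenever $|x-y|\leq\ell$,*
$$|(\nabla u-R)(x)-(\nabla u-R)(y)|\leq C|x-y|^\alpha\Big(\ell^\alpha+(|x-y|/\ell)^{(1-\alpha)/2}\Big).\tag{2.3}$$

In particular the components of $\mathrm{id}+u$ belong to $\mathcal D$, so every solution satisfies

$$d\big(X_t+u(X_t)\big)=\ell^{-2}u(X_t)\,dt+\big(I+\nabla u(X_t)\big)\,dW_t.\tag{2.4}$$

Take $\ell=\sqrt s$ and use the Burkholder–Davis–Gundy inequality. For $s\leq1$ and $n\geq1$, this gives

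$$\Big\|\sup_{t\leq s}|X_t-X_0-W_t|\Big\|_{L^n}\leq C_n\,s^{(1+\alpha)/2}.\tag{2.5}$$

The same bound holds conditionally for increments after any finite stopping time.

**Proof of Proposition 1.1:** Choose $\ell$ so that $\|\nabla u\|_\infty\leq1/2$. Then $\mathrm{id}+u$ is a diffeomorphism, and (2.4) is an equation for $X+u(X)$ with bounded continuous coefficients and an invertible, uniformly elliptic diffusion matrix. Its solution is unique in law (Stroock and Varadhan, 1979), and (2.4) expresses $W$ in terms of $X$. This proves uniqueness of the joint law.

Now let $X_0$ have law $\pi$. The chain (1.1) on $\mathbb T$, together with its increments $J_k:=X^h_{(k+1)h}-X^h_{kh}$, is stationary and reversible. Put $v(x):=\mathbb E[J_0\mid X_0=x]$, which is $O(\sqrt h)$. Following Lyons and Zheng (1988), write

$$2J_k=\big(J_k-v(X^h_{kh})\big)+\big(J_k+v(X^h_{(k+1)h})\big)+\big(v(X^h_{kh})-v(X^h_{(k+1)h})\big).$$

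These terms are a forward martingale difference, a backward martingale difference and a telescoping term. Burkholder's inequality gives $\mathbb E|X^h_t-X^h_s|^4\leq C|t-s|^2$, hence tightness. In any limit, $W$ is a Brownian motion for the filtration of $(X,W)$.

We identify the limit by a resolvent argument, as in Kipnis and Varadhan (1986). Let $P_h$ be the transition operator of the chain and $L_h:=(P_h-I)/h$. For $\varphi\in\mathcal D$ and $\chi\in L^2(\mathbb T)$,

$$-\int\chi L_h\varphi\,d\pi=\frac1{2h}\,\mathbb E\int_{\mathbb T}\big(\chi(x+W_h)-\chi(x)\big)\big(\varphi(x+W_h)-\varphi(x)\big)\min\{\pi(x),\pi(x+W_h)\}\,dx.$$

Write $\mathcal E_h(\chi):=-\int\chi L_h\chi\,d\pi$. Replace the last two factors of the integrand by $\pi(x)\nabla\varphi(x)\cdot W_h$. By uniform continuity and the Cauchy–Schwarz inequality, the error is $o(1)\mathcal E_h(\chi)^{1/2}$, uniformly in $\chi$. If $g_h$ is the density of $W_h$, Gaussian integration by parts turns the resulting expression into

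$$\frac12\int\pi\nabla\varphi\cdot\nabla(g_h*\chi)\,dx=-\int\chi\;g_h*(\pi L\varphi)\,dx.$$

Since $\pi L\varphi$ is continuous, we get

$$\Big|\int\chi\,(L_h\varphi-L\varphi)\,d\pi\Big|\leq o(1)\big(\|\chi\|^2_{L^2(\pi)}+\mathcal E_h(\chi)\big)^{1/2}.$$

Apply this to $\chi_h:=(I-L_h)^{-1}(L_h\varphi-L\varphi)$. It follows that

$$\|\chi_h\|^2_{L^2(\pi)}+\mathcal E_h(\chi_h)\to0,\qquad L_h(\varphi+\chi_h)=L\varphi+\chi_h.$$

Write the discrete Dynkin formula for $\varphi+\chi_h$ up to time $t$. By stationarity, all terms containing $\chi_h$ tend to zero in $L^2$; in particular, its martingale has variance at most $2t\mathcal E_h(\chi_h)$. Given $Z_k$, rejection has probability at most $C|Z_k|^\alpha$, so

$$\mathbb E\big|\varphi(X^h_{(k+1)h})-\varphi(X^h_{kh})-\nabla\varphi(X^h_{kh})\cdot Z_k\big|^2=o(h).$$

The martingale of $\varphi$ thus differs from $\sum_k\nabla\varphi(X^h_{kh})\cdot Z_k$ by $o(1)$ in $L^2$. Convergence of stochastic integrals (Kurtz and Protter, 1991) shows that every limit satisfies (1.3), and uniqueness gives convergence in law.

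Finally, $\mathcal D$ is separable for the seminorm $\|\nabla\varphi\|_\infty+\|L\varphi\|_\infty$. Conditioning on $X_0$ therefore produces solutions from almost every point. By (2.5), weak limits of these provide solutions from every point. $\square$

We will need solutions driven by slightly different noises, a device already used by Barlow (1982). For $\varepsilon\in[0,1]$, an *$\varepsilon$-pair* consists of two solutions $(X,W)$ and $(Y,W')$ in one filtration, where $(W,B)$ is a $2d$-dimensional Brownian motion in that filtration and

$$W':=(1-\varepsilon^2/2)W+(\varepsilon^2-\varepsilon^4/4)^{1/2}B.$$

Thus $\langle W-W'\rangle_t=\varepsilon^2tI$ and $\langle W,W-W'\rangle_t=\varepsilon^2tI/2$.

**Lemma 2.2.** *Let $(X,W)$ be a solution and $X'$ a conditionally independent copy given $(X_0,W)$. There are $\varepsilon$-pairs $(X,Y^\varepsilon)$ with $Y^\varepsilon_0=X_0$ such that $(X,Y^0)$ has the law of $(X,X')$ and, for each $t$, $(X_t,Y^\varepsilon_t)$ converges in law to $(X_t,X'_t)$ as $\varepsilon\to0$.*

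**Proof:** Let $\Lambda(x,w,\cdot)$ be the conditional law of $X$ given $(X_0,W)=(x,w)$. Given $(X_0,W,B)$, draw $X$ and $Y^\varepsilon$ independently from $\Lambda(X_0,W,\cdot)$ and $\Lambda(X_0,W',\cdot)$. The restriction of $\Lambda(x,w,\cdot)$ to times up to $t$ depends only on $x$ and on $w$ up to time $t$. Hence $(W,B)$ remains a Brownian motion in the joint filtration, as in the construction of Yamada and Watanabe (1971).

For bounded continuous $\phi,\psi$, we have

$$\mathbb E[\phi(X_t)\psi(Y_t^\varepsilon)]=\mathbb E[\bar\phi(X_0,W)\,\bar\psi(X_0,W')],$$

where the bars denote integration against $\Lambda$. The law of $(X_0,W')$ does not depend on $\varepsilon$. Approximating $\bar\psi$ in $L^2$ by bounded continuous functions therefore shows that $\bar\psi(X_0,W')\to\bar\psi(X_0,W)$ in $L^2$. $\square$

## 3. The distance between two trajectories

From now on $U$ is given by (1.4). We fix the exponents

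$$m:=2-2H,\qquad p_*:=2-\frac{d+2H}{1+2H},\qquad\theta:=\frac{H(1-H)}{20},\qquad\eta:=\frac{H\theta}{16},\qquad\alpha:=H-\frac\eta2.$$

Note that $\gamma_*=m-p_*$, that $p_*\geq2-d$ and that $\alpha\geq H/2$.

By (2.3) and (2.4), two nearby solutions at $x$ and $x-z$ with the same noise have a relative covariance close to the matrix square

$$Q_z(x):=\big(R(x)-R(x-z)\big)^2.$$

A trajectory crosses a distance $|z|$ in time $|z|^2$, whereas the separation needs the much longer time $|z|^m$ to change. So $Q_z$ is averaged in $x$. The following lemma, proved in Appendix 2, identifies the average.

**Lemma 3.1.** *There is $\kappa=\kappa(d,H,\beta)>0$ such that, for almost every landscape, $U\in C^\alpha$ and, for all $r\in\{2^{-n}:n\geq0\}$,*
$$\sup_{x\in\mathbb T,\ |z|\leq r}|g_s*Q_z(x)-K(z)|\leq Cr^{2H+\theta},\qquad\text{where }s:=r^{2-H/2}.$$

We fix such a landscape. Nothing else about it will be used. Since $K$ is homogeneous of degree $2H$ and smooth away from zero, we also have

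$$|K(z)-K(z')|\leq Cr^H|z-z'|^H\qquad\text{for }|z|,|z'|\leq2r.\tag{3.1}$$

Choose a $1$-Lipschitz function $N$ on $\mathbb T$, smooth away from $0$, equal to $|z|$ for $|z|\leq1/4$ and with values in $[1/4,1/2]$ elsewhere. It is comparable to the distance from $0$. For $\delta\in(0,1/2]$ and an $\varepsilon$-pair, set

$$\rho:=(N^2+\delta^2)^{1/2},\qquad D_t:=X_t-Y_t,\qquad N_t:=N(D_t),\qquad\rho_t:=\rho(D_t).$$

A *weight* is a positive $C^2$ function $w$ on $(0,1]$ such that $r|w'(r)|+r^2|w''(r)|\leq Aw(r)$ for some $A$. Let $F$ be a primitive of $w(r)/r$, and put $q(r):=rw'(r)/w(r)$ and $f:=F\circ\rho$. The values of $w$ at comparable arguments are comparable, and

$$|\nabla^jf|\leq Cw(\rho)\rho^{-j},\qquad j=1,2,3.\tag{3.2}$$

With $q=q(\rho)$, define on $\mathbb T$

$$G:=\frac{w(\rho)}{2\rho^2}\left\{\kappa(1+2H)N^{2H}\Big(q-p_*+(2-q)\frac{\delta^2}{\rho^2}\Big)+\varepsilon^2\Big(q+d-2+(2-q)\frac{\delta^2}{\rho^2}\Big)\right\}.\tag{3.3}$$

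For $|z|<1/4$ one computes $\nabla^2f=w(\rho)\rho^{-2}\big(I+(q-2)zz^{\rm t}/\rho^2\big)$, so that

$$G(z)=\tfrac12\operatorname{tr}\big((K(z)+\varepsilon^2I)\nabla^2f(z)\big).$$

If $\varepsilon\leq\delta^H$, then $|G|\leq Cw(\rho)\rho^{-m}$ on all of $\mathbb T$.

**Proposition 3.2.** *Let $0\leq\varepsilon\leq\delta^H$. For every $\varepsilon$-pair and all bounded stopping times $S\leq S'$,*
$$\left|\mathbb E\Big[F(\rho_{S'})-F(\rho_S)-\int_S^{S'}G(D_t)\,dt\Big]\right|\leq C\,\mathbb E\Big[w(\rho_{S'})\rho_{S'}^\eta+\int_S^{S'}w(\rho_t)\rho_t^{\eta-m}\,dt\Big].\tag{3.4}$$
*The constant depends only on $A$ and the landscape.*

The proof proceeds by steps whose length is adapted to the current distance. Write

$$\Xi(s,t):=f(D_t)-f(D_s)-\int_s^tG(D_v)\,dv,\qquad e_t:=w(\rho_t)\rho_t^{\eta-m}.$$

With $r:=\rho_0$ and $\tau:=r^{m+\theta}$, the first step ends at

$$T:=\tau\wedge\inf\{t:|D_t-D_0|\geq r^{1+\theta/4}/2\}.$$

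During this step, $r/2\leq\rho_t\leq3r/2$.

**Lemma 3.3.** *We have $\mathbb E[T\mid\mathcal F_0]\geq c\tau$ and*
$$\big|\mathbb E[\Xi(0,T)\mid\mathcal F_0]\big|\leq C\tau\,w(r)\,r^{\eta-m}.$$

**Proof:** All expectations are conditional on $\mathcal F_0$. Let $r_0>0$ be a small constant. If $r\geq r_0$, then $\mathbb ET\geq c$ by (2.5), while $|\Xi(0,T)|\leq Cw(r)$, and there is nothing more to prove. So assume $r<r_0$. After translating $Y$ by a period, $z:=D_0$ satisfies $|z|\leq r$.

*Reduction to a martingale.* Use (2.4) for both solutions with $\ell:=\sqrt\tau=r^{1-H+\theta/2}$. Our choices of exponents give

$$2r\leq\ell,\qquad\ell^\alpha\leq r^{10\theta},\qquad(r/\ell)^{(1-\alpha)/2}\leq r^{5\theta}.$$

For $t\leq T$ we have $|u(X_t)-u(Y_t)|\leq Cr\ell^\alpha$ and $\ell^{-2}t\leq1$. Therefore

$$D_t-z=M_t+V_t,\qquad|V_t|\leq Cr^{1+10\theta},\tag{3.5}$$

where $M_0=0$ and

$$dM=\big(\nabla u(X)-\nabla u(Y)\big)\,dW+\big(I+\nabla u(Y)\big)\,d(W-W').$$

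Let $\Gamma_t:=d\langle M\rangle_t/dt$. By Lemma 2.1 and the bound $\varepsilon\leq r^H$, for $t\leq T$,

$$\Gamma_t=Q_{D_t}(X_t)+\varepsilon^2I+O(r^{2\alpha+5\theta}).$$

Moreover $|Q_{D_t}-Q_z|\leq Cr^\alpha|D_t-z|^\alpha\leq Cr^{2\alpha+\alpha\theta/4}$. Since $2\alpha+\alpha\theta/4\geq2H+\eta$, we obtain

$$\Gamma_t=Q_z(X_t)+\varepsilon^2I+O(r^{2H+\eta}),\qquad|\Gamma_t|\leq Cr^{2\alpha}.\tag{3.6}$$

The second bound yields, for every $n$,

$$\Big\|\sup_{t\leq T}|D_t-z|\Big\|_{L^n}\leq C_n\,r^{1+(\theta-\eta)/2}.\tag{3.7}$$

As $(\theta-\eta)/2>\theta/4$, Markov's inequality with $n$ large gives $\mathbb P[T<\tau]\leq Cr$. In particular $\mathbb ET\geq\tau/2$ if $r_0$ is small enough.

*Averaging the bracket.* Choose a dyadic $\bar r\in[r,2r)$ and put $s:=\bar r^{\,2-H/2}$. Then

$$s/\tau\leq Cr^H,\qquad s^{(1+\alpha)/2}\leq Cr^{1+H/8}.$$

For $t\geq s$, compare $X_t$ with $X_{t-s}+W_t-W_{t-s}$, using (2.5) and the bound $|Q_z(x)-Q_z(x')|\leq Cr^\alpha|x-x'|^\alpha$. Lemma 3.1 then gives

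$$\mathbb E\,Q_z(X_t)=\mathbb E\,(g_s*Q_z)(X_{t-s})+O(r^{2\alpha+\alpha H/8})=K(z)+O(r^{2H+\eta}).$$

The intervals $[0,s]$ and $[T,\tau]$ contribute at most $C\tau r^{2\alpha+H}$ to the expected integral of $Q_z(X_t)+\varepsilon^2I$. Hence (3.6) implies

$$\mathbb E[M_TM_T^{\rm t}]=\tau\big(K(z)+\varepsilon^2I+O(r^{2H+\eta})\big).\tag{3.8}$$

*Taylor expansion.* Expand $f$ to second order at $z$. By (3.2), (3.5), (3.7) and (3.8),

$$\mathbb E[f(D_T)-f(z)]=\tau G(z)+w(r)\,O\big(\tau r^{\eta-m}+r^{10\theta}+r^{3(\theta-\eta)/2}\big).$$

The first error term equals $r^{\theta+\eta}$ and dominates the other two. Finally, (3.1) and (3.2) give $|G(D_t)-G(z)|\leq Cw(r)r^{\eta-m}$ for $t\leq T$. Together with $\mathbb P[T<\tau]\leq Cr$, this allows $\tau G(z)$ to be replaced by $\mathbb E\int_0^TG(D_t)\,dt$ within the stated error. $\square$

**Proof of Proposition 3.2:** Starting from $T_0:=S$, iterate the construction to get stopping times $T_0<T_1<\cdots$. Lemma 3.3 implies

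$$\big|\mathbb E[\Xi(T_n,T_{n+1})\mid\mathcal F_{T_n}]\big|\leq C\,\mathbb E\Big[\int_{T_n}^{T_{n+1}}e_t\,dt\Bigm|\mathcal F_{T_n}\Big].$$

Each step lasts at most $1$, and its conditional expected length is at least $c\delta^{m+\theta}$. So the number of indices with $T_n<S'$ has finite expectation. Multiply by $\mathbf 1\{T_n<S'\}$ and sum over $n$. If $\bar S$ is the first $T_n$ not smaller than $S'$, we obtain

$$|\mathbb E\,\Xi(S,\bar S)|\leq C\,\mathbb E\int_S^{\bar S}e_t\,dt.$$

The interval $[S',\bar S]$ lies within a single step. The definition of a step and (3.2) therefore give the pathwise bound

$$|\Xi(S',\bar S)|+\int_{S'}^{\bar S}e_t\,dt\leq Cw(\rho_{S'})\rho_{S'}^{\theta/4}.$$

Since $\eta\leq\theta/4$, (3.4) follows. $\square$

## 4. The two regimes

It remains to choose weights in (3.4). Below, $r_1>0$ is a constant small enough for the indicated error terms to be absorbed.

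**Proof of Theorem 1.2:** Here $m\leq p_*$ and $\varepsilon=0$.

(i) Let $\sigma:=t\wedge\inf\{s:N_s\geq r_1\}$ and take $w(r)=r^m$. As $\delta\to0$, the function (3.3) converges boundedly to $-c_0\mathbf 1\{N>0\}$, where $c_0:=\kappa(1+2H)(p_*-m)/2\geq0$. Thus

$$\frac1m\mathbb E N_\sigma^m+c_0\,\mathbb E\int_0^\sigma\mathbf 1\{N_s>0\}\,ds\leq C\,\mathbb E\Big[N_\sigma^{m+\eta}+\int_0^\sigma N_s^\eta\,ds\Big].\tag{4.1}$$

If $m<p_*$, both terms on the right are absorbed by the left side, and $N_\sigma=0$ almost surely.

In the critical case $m=p_*$, use also the weight $w(r)=r^{m+\eta/2}$. Then $G$ converges boundedly to $cN^{\eta/2}$ with $c>0$, and (3.4) gives

$$c\,\mathbb E\int_0^\sigma N_s^{\eta/2}\,ds\leq C\,\mathbb E\Big[N_\sigma^{m+\eta/2}+\int_0^\sigma N_s^{3\eta/2}\,ds\Big].$$

After absorbing the last term, we get $\mathbb E\int_0^\sigma N_s^\eta\,ds\leq C\,\mathbb EN_\sigma^{m+\eta/2}$. Inserting this in (4.1) yields $\mathbb EN_\sigma^m\leq Cr_1^{\eta/2}\,\mathbb EN_\sigma^m$, so again $N_\sigma=0$.

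Since $t$ is arbitrary and the paths are continuous, $X=Y$. Applied to the $0$-pair of Lemma 2.2, this shows that the conditional law of $X$ given $(X_0,W)$ is a Dirac mass.

(ii) We may assume $0<N_0<r_1$. For $0<\lambda<N_0$, let $\sigma$ be the minimum of $t$ and the exit time of $N_s$ from $(\lambda,r_1)$. Take $w(r)=r^p$ with $p:=1-H<p_*$, and let $\delta\to0$. The limit of $G$ is $-cN^{p-m}$ with $c>0$. Absorbing the errors in (3.4), and using $N^{p-m}\geq1$, we find

$$\mathbb EN_\sigma^p+\mathbb E\sigma\leq CN_0^p.$$

So the probability that $N_s$ fails to reach $\lambda$ by time $t$ is at most $C(1+1/t)N_0^p$. Let $\lambda\to0$. Once the trajectories meet on $\mathbb T$ they stay together, by (i) applied from their meeting time. $\square$

**Proof of Theorem 1.3:** Now $p_*<m$. We first use the pairs of Lemma 2.2 with $\varepsilon:=\delta^H$. If $w(r)=r^p$ with $p_*<p\leq2$, then $p+d-2>0$, and (3.3) gives

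$$c\rho^{p-m}\leq G\leq C\rho^{p-m},\tag{4.2}$$

uniformly in $\delta$.

(i) Take $p=m$, $\delta<r_1$ and $\sigma:=t\wedge\inf\{s:\rho_s\geq r_1\}$. Absorbing the boundary error in (3.4) gives $\mathbb E\rho_\sigma^m\leq C(\delta^m+t)$. Since $\rho_t\leq\rho_\sigma/r_1$,

$$\mathbb E\rho_t^m\leq C(\delta^m+t).$$

Next apply (3.4) on $[0,t]$. With Jensen's inequality, it gives

$$ct\leq C\,\mathbb E\rho_t^m+C\int_0^t\mathbb E\rho_s^\eta\,ds\leq C\,\mathbb E\rho_t^m+Ct(\delta^m+t)^{\eta/m}.$$

Letting $\delta\to0$ and using Lemma 2.2 proves (i). In particular $X$ is not strong.

(ii) *Finiteness below $\gamma_*$.* Let $0<\gamma<\gamma_*$ with $\gamma\neq m$, and take $p=m-\gamma$. The error $C\rho^{\eta-\gamma}$ is at most $\frac c2\rho^{-\gamma}+C'$. Hence (3.4) and (4.2) give, for $s<t$,

$$\mathbb E\int_s^t\rho_v^{-\gamma}\,dv\leq C\big(1+t+\mathbb E\rho_s^{m-\gamma}+\mathbb E\rho_t^{m-\gamma}\big).\tag{4.3}$$

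Call $\gamma$ *admissible* if $\sup_\delta\mathbb E\int_a^b\rho_v^{-\gamma}\,dv<\infty$ for all $0<a<b$. Nonpositive exponents are admissible, and so is any exponent smaller than an admissible one. Averaging (4.3) over $s\in[a/2,a]$ and $t\in[b,b+1]$ shows that $\gamma$ is admissible whenever $\gamma-m$ is. By induction, every $\gamma<\gamma_*$ which is not a multiple of $m$ is admissible, and hence so is every $\gamma<\gamma_*$.

For $0<\gamma<\gamma_*$ and $\lambda\geq\delta$, this bounds $\mathbb E\int_a^b(N_v^2+\lambda^2)^{-\gamma/2}\,dv$ uniformly. Let $\delta\to0$ by Lemma 2.2, and then $\lambda\to0$ by monotone convergence.

*Divergence above $\gamma_*$.* We now work with the $0$-pair $(X,X')$. Suppose that $\mathbb E\int_a^bN_v^{-\gamma}\,dv<\infty$ for some $\gamma>\gamma_*$. We show that the exponent can then be raised to $\gamma+m$ on a smaller interval.

Choose $s<t$ in $[a,b]$ with $\mathbb EN_s^{-\gamma}+\mathbb EN_t^{-\gamma}<\infty$. For $\lambda\in(0,1]$, take

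$$w(r):=r^{m-\gamma}(r^2+\lambda^2)^{-m/2},\qquad F(r):=-\int_r^1w(v)\,\frac{dv}v.$$

The constant $A$ is uniform in $\lambda$, and

$$q\leq m-\gamma<p_*,\qquad w(r)+|F(r)|\leq Cr^{-\gamma},\qquad w(r)r^{-m}\leq\lambda^{-m}r^{-\gamma}.$$

The last two bounds allow us to let $\delta\to0$ in (3.4) by dominated convergence. In the limit, $G\leq-cw(N)N^{-m}$ on $\{N>0\}$. The integral error is absorbed on $\{N\leq r_1\}$ and is bounded uniformly in $\lambda$ elsewhere. Therefore

$$\mathbb E\int_s^tw(N_v)N_v^{-m}\,dv\leq C\big(1+t+\mathbb EN_s^{-\gamma}+\mathbb EN_t^{-\gamma}\big).$$

Letting $\lambda\to0$ gives $\mathbb E\int_s^tN_v^{-\gamma-m}\,dv<\infty$, as claimed.

By iteration, $\mathbb EN_v^{-\gamma'}<\infty$ for some time $v$ and some $\gamma'>d$. But $X_v$ and $X'_v$ are conditionally independent with the same conditional law. By the Cauchy–Schwarz inequality, they fall in the same one of $n^d$ equal cubes with probability at least $n^{-d}$. Hence $\mathbb EN_v^{-\gamma'}\geq cn^{\gamma'-d}$ for every $n$, a contradiction. $\square$

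**Proof of Corollary 1.4:** If $4H^2\geq d$, Theorem 1.2 gives $X=\Psi(X_0,W)$ for a measurable $\Psi$. By Proposition 1.1, $(X_0,W,X^h)$ converges in law to $(X_0,W,\Psi(X_0,W))$. The law of $(X_0,W)$ is fixed, so Lusin's theorem shows that $(\Psi(X_0,W),X^h)$ converges in law to $(X,X)$. This is convergence in probability.

Conversely, convergence in probability to a function of $(X_0,W)$ would produce a strong solution, which Theorem 1.3 excludes when $4H^2<d$.

In that case, let $(p_j)$ be the conditional probabilities of the cubes. Jensen's inequality gives, for $0<\gamma<\gamma_*$,

$$\mathcal H_n(t)\geq-\ln\mathbb E\sum_jp_j^2\geq-\ln\big(Cn^{-\gamma}\,\mathbb E[\operatorname{dist}(X_t,X'_t)^{-\gamma}]\big).$$

The last expectation is finite for almost every $t$. Let $\gamma$ increase to $\gamma_*$ along a sequence. $\square$

**Remark 4.1.** Theorem 1.3 describes conditionally independent copies of the limiting process. We have not shown that two runs of (1.1), with the same $W$ and independent coins, converge jointly to such copies when $4H^2<d$. We also leave open the endpoint $\gamma=\gamma_*$ and the exact growth rate of $\mathcal H_n(t)$.

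## Appendix 1: the elliptic estimate

We use the standard local boundedness and $C^{1,\alpha}$ estimates for divergence form equations with Hölder coefficients (Gilbarg and Trudinger, 2001, Theorem 8.17 and Section 8.11).

**Proof of Lemma 2.1:** Fix $x_0$ and a component $u^i$. Put $v(y):=\ell^{-1}u^i(x_0+\ell y)$ and $a(y):=\exp(-U(x_0+\ell y))$. Equation (2.1) becomes

$$\operatorname{div}(a\nabla v)-2av=-\partial_i(a-a(0)),$$

where $a$ is bounded above and below and $[a]_\alpha\leq C\ell^\alpha$. Testing against $ve^{-|y|}$ gives

$$\int a\big(|\nabla v|^2+2v^2\big)e^{-|y|}\,dy\leq\int\Big(a|v||\nabla v|+C\ell^\alpha|y|^\alpha(|v|+|\nabla v|)\Big)e^{-|y|}\,dy.$$

Hence $\int(|\nabla v|^2+v^2)e^{-|y|}\,dy\leq C\ell^{2\alpha}$. The interior estimates then bound the $C^{1,\alpha}$ norm of $v$ on the unit ball by $C\ell^\alpha$. Since $x_0$ is arbitrary, scaling back proves (2.2).

For (2.3), work in the ball $B$ of center $x_0$ and radius $2\ell$. Put $\widetilde U:=U-U(x_0)$ and $\psi:=\partial_i\triangle^{-1}U$, so that $\nabla\psi$ is the $i$-th row of $R$. If $\mathbf e_i$ is the $i$-th basis vector, (2.1) can be written

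$$\triangle(u^i-\psi)=2\ell^{-2}e^{-\widetilde U}u^i+\operatorname{div}\Theta,\qquad\Theta:=(1-e^{-\widetilde U})\nabla u^i+(1-e^{-\widetilde U}-\widetilde U)\,\mathbf e_i.$$

On $B$ we have $|\widetilde U|\leq C\ell^\alpha$. By (2.2), it follows that $\|\Theta\|_\infty\leq C\ell^{2\alpha}$ and $[\Theta]_\alpha\leq C\ell^\alpha$ there.

Let $v_1$ solve $\triangle v_1=\operatorname{div}\Theta$ in $B$ with zero boundary values. The scaled Schauder estimate gives

$$\|v_1\|_\infty\leq C\ell^{1+2\alpha},\qquad[\nabla v_1]_\alpha\leq C\ell^\alpha.$$

Let $P$ be the first order Taylor polynomial of $\psi$ at $x_0$, and put $v_2:=u^i-(\psi-P)-v_1$. On $B$,

$$\|v_2\|_\infty\leq C\ell^{1+\alpha},\qquad\|\triangle v_2\|_\infty\leq C\ell^{\alpha-1}.$$

With $\alpha':=(1+\alpha)/2<1$, the interior estimate for Poisson's equation gives $[\nabla v_2]_{\alpha'}\leq C\ell^{\alpha-\alpha'}$ on the concentric ball of radius $\ell$. As $\nabla(u^i-\psi)$ differs from $\nabla v_1+\nabla v_2$ by a constant, (2.3) follows. $\square$

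## Appendix 2: self-averaging of the landscape

In this appendix $\mathbf E$ denotes expectation with respect to the coefficients of (1.4), and $\hat k:=k/|k|$.

**Proof of Lemma 3.1:** The field $R$ is given by the series (1.4) with its $k$-th term multiplied by $\hat k\hat k^{\rm t}$. It is stationary and Gaussian, with $\mathbf E|R(x)-R(y)|^2\leq C|x-y|^{2H}$. By Kolmogorov's criterion, $R$ and $U=\operatorname{tr}R$ are almost surely in $C^\alpha$.

*The mean.* Since $\hat k\hat k^{\rm t}$ is a projection,

$$\mathbf EQ_z(x)=\sum_{k\neq0}j_z(k),\qquad j_z(k):=2\beta^2|k|^{-d-2H}(1-\cos(k\cdot z))\,\hat k\hat k^{\rm t}.$$

We have

$$|\nabla j_z(k)|\leq C|k|^{-d-2H}|z|\min\{1,|k||z|\}\leq C|z|^{1+H}|k|^{-d-H},$$

and the integral of $j_z$ over the unit cube centered at $0$ is $O(|z|^2)$. So for $|z|\leq1$, the sum differs from $\int_{\mathbb R^d}j_z(k)\,dk$ by $O(|z|^{1+H})$, and $1+H\geq2H+\theta$.

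In polar coordinates, this integral is a positive multiple of $\int_{S^{d-1}}|\omega\cdot z|^{2H}\omega\omega^{\rm t}\,d\omega$. It is therefore also a positive multiple of the expectation of $|\mathsf g\cdot z|^{2H}\mathsf g\mathsf g^{\rm t}$, for a standard Gaussian vector $\mathsf g$. The absolute moment of order $2H+2$ of a standard Gaussian variable is $1+2H$ times that of order $2H$. Hence the integral is $K(z)$, for some $\kappa>0$.

*The variance.* Let $|z|\leq r$. The covariances of the entries of $R(\cdot)-R(\cdot-z)$ have Fourier coefficients bounded by

$$b(k):=C|k|^{-d-2H}\min\{1,r^2|k|^2\}.$$

By Wick's formula, each entry of $g_s*Q_z(x)$ has variance at most

$$C\sum_{k,l\neq0}b(k)b(l)e^{-s|k+l|^2}.$$

Set $k_0:=r^{-1+H/8}$. Then

$$\sum_lb(l)\leq Cr^{2H},\qquad\sum_{|k|\leq k_0}b(k)\leq Cr^{2H}(rk_0)^{2-2H},\qquad\sup_{|k|>k_0}b(k)\leq Cr^{2H}k_0^{-d}.$$

Also $\sum_ke^{-s|k+l|^2}\leq Cs^{-d/2}$. Splitting the sum at $|k|=k_0$ bounds the variance by

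$$Cr^{4H}\big(r^{H(1-H)/4}+r^{dH/8}\big)\leq Cr^{4H+5\theta/2}.$$

*Uniformity.* The entries of $g_s*Q_z(x)-\mathbf EQ_z(x)$ belong to the second Wiener chaos, where all $L^n$ norms are equivalent (Janson, 1997, Chapter 5). For every $n$, they therefore exceed $r^{2H+\theta}$ in absolute value with probability at most $C_nr^{n\theta/4}$.

For each dyadic $r$, take a net of mesh $r^6$ in $\mathbb T\times\{|z|\leq r\}$, with at most $Cr^{-12d}$ points. For $n$ large, a union bound and the Borel–Cantelli lemma give the desired estimate on all these nets, with an almost surely finite constant. Passing from a point of the net to a neighboring point changes $g_s*Q_z(x)$ and $K(z)$ by at most $Cr^{6\alpha}\leq Cr^{2H+\theta}$, by the Hölder continuity of $R$ and (3.1). $\square$
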